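# Recovering a Metric Measure Space from Its Semi-Relaxed Gromov-Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-relaxed Gromov-Wasserstein (srGW) distance measures how well a dataset can be embedded into a chosen target space. We ask whether these optimal distortions, as the target varies, determine the dataset. We prove that they determine every compact metric measure space up to isomorphism, for every finite exponent $p\ge1$. When $p>1$, it suffices to use closed Riemannian surfaces of arbitrarily small diameter as targets. As a consequence, we obtain a finite-$p$ counterpart of the modified Gromov-Hausdorff distance which, unlike the symmetrized srGW distance, is a metric. It induces the Gromov-Wasserstein topology, although the two metrics are not uniformly equivalent.

## 1 Introduction

Generalized multidimensional scaling (MDS) represents a dataset $(X,d_X,\mu_X)$ in a metric space $Y$ chosen by the user [4]. The quality of the best representation is a single number, the **optimal stress**

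$$\inf_{f:X\to Y}\iint \big(d_X(x,x')-d_Y(f(x),f(x'))\big)^2\,d\mu_X(x)\,d\mu_X(x'). \tag{1}$$

Clark, Needham and Weighill [6] identified this problem, for finite $X$, with the semi-relaxed Gromov-Wasserstein problem of [18]. They used the identification to embed data into planes, circles and spheres, and they compared the distortions obtained in different targets.

Once the target is allowed to vary, there is an inverse problem: *if two datasets embed equally well into every target, are they the same?* Using each dataset as a target for the other shows that their underlying metric spaces are isometric. It gives no information about their measures, because a target carries no measure and an embedding may distribute mass over it freely. The goal of this paper is to show that the measure can nevertheless be recovered.

**Contributions.** Our results hold for all compact metric measure spaces, with no assumption on dimension, connectedness or atoms.

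- We show in Theorem 2 that the srGW distances to finite metric spaces form a complete invariant for each $p\in[1,\infty)$. For $p>1$, so do the distances to small closed surfaces. In particular, a finite dataset is determined by the optimal values of surface-valued MDS.
- The symmetrized srGW distance equals the modified Gromov-Hausdorff distance when $p=\infty$, but violates the triangle inequality when $p<\infty$ [6, Theorem 9]. Theorem 7 supplies a replacement. It is a metric for every finite $p$, it induces the Gromov-Wasserstein topology, and it tends to the modified Gromov-Hausdorff distance as $p\to\infty$.
- We show in Theorem 8 that the reconstruction has no uniform modulus of continuity, even for spaces whose nonzero distances are all $1$ or $2$.

## 2 Semi-Relaxed Gromov-Wasserstein Distance and Reconstruction

**Gromov-Wasserstein Distances.** In this paper, a **metric measure space (mm-space)** is a compact metric space with a fully supported Borel probability measure. An **isomorphism** is a measure-preserving isometry. For $p\in[1,\infty]$, the **$p$-distortion** of a probability measure $\gamma$ on $X\times Y$ is

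$$\mathrm{dis}_p(\gamma)=\tfrac12\,\|d_X-d_Y\|_{L^p(\gamma\otimes\gamma)}.$$

Its minimum over couplings of $\mu_X$ and $\mu_Y$ is the **Gromov-Wasserstein (GW) distance** $d_{\mathrm{GW},p}(X,Y)$, a metric on isomorphism classes [11]. A **semi-coupling** is only required to have first marginal $\mu_X$. Minimizing over semi-couplings gives the **srGW distance** $d_{\mathrm{srGW},p}(X,Y)$, which is defined for any compact metric space $Y$ [6, 18]. The minimum is attained, by weak compactness.

**Definition 1 (Distortion Profile).** The **$p$-profile** of an mm-space $X$ is the function $Y\mapsto d_{\mathrm{srGW},p}(X,Y)$ on compact metric spaces.

Profiles are stable in both arguments. With $d_{\mathrm{GH}}$ denoting Gromov-Hausdorff (GH) distance,

$$|d_{\mathrm{srGW},p}(X,Y)-d_{\mathrm{srGW},p}(X',Y)|\le d_{\mathrm{GW},p}(X,X'), \tag{2}$$

$$|d_{\mathrm{srGW},p}(X,Y)-d_{\mathrm{srGW},p}(X,Y')|\le d_{\mathrm{GH}}(Y,Y'). \tag{3}$$

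Both follow from Minkowski's inequality. For (2), glue a coupling to a semi-coupling. For (3), compose a semi-coupling with a finitely valued Borel map $Y\to Y'$ whose distortion is at most slightly larger than $d_{\mathrm{GH}}(Y,Y')$.

**Reconstruction.** We can now answer the question from the introduction.

**Theorem 2 (Reconstruction from the Profile).** *Two mm-spaces $X$ and $X'$ are isomorphic under either of the following hypotheses.*

*(a) For some $p\in[1,\infty)$, their $p$-profiles agree on all finite metric spaces.*

*(b) For some $p\in(1,\infty)$ and $\varepsilon>0$, their $p$-profiles agree on all closed connected Riemannian surfaces of diameter less than $\varepsilon$.*

We prove this in the Appendix. For $p>1$, the first step is to simulate certain small finite targets $K$ by surfaces. Splitting the points of $K$ and differentiating the profile then produces a correspondence between $X$ and $X'$. Along it, the embedding errors of the two spaces agree up to a factor $\lambda(x)\lambda(y)$, and the measures agree up to $\lambda^{1-p}$.

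The main task is to show that $\lambda$ is close to $1$. Where $\lambda>1$, the fibers of the optimal embedding cannot touch, since $X'$ would then contain a negative distance. These fibers are therefore both open and closed. A compact metric space has only countably many such sets, and a Baire category argument rules all of them out for a generic target.

**Remark 3.** Taking products with small tori and using (3), one may replace surfaces in (b) by closed manifolds of any fixed dimension $m\ge2$. The targets $\mathbb R^m$ of ordinary MDS do not suffice, since every measure on the line embeds into them without distortion.

**Example 4.** The restrictions on $p$ are necessary. The $\infty$-profile does not depend on the measure. For $p=1$, take uniform measures on three-point spaces with side lengths $(1,1,1)$ and $(0.9,1,1.1)$. By [6, Theorem 2], it is enough to optimize over maps $f:X\to Y$. If $\operatorname{diam}Y<0.9$, twice the distortion of $f$ is $\iint d_X-\iint d_Y\circ(f\times f)$, which is the same for both spaces.

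**Remark 5 (The Factor $\lambda$).** The factor in the proof reflects an ambiguity that is present to first order. For $p=2$, the derivative of $d_{\mathrm{srGW},2}(X,tY)^2$ at $t=0$ depends only on the measure $d_X\cdot(\mu_X\otimes\mu_X)$. This measure is unchanged by the Möbius transformation $d_X(x,y)\mapsto\lambda(x)\lambda(y)d_X(x,y)$, $\mu_X\mapsto\mu_X/\lambda$. For instance, all three-point spaces with masses $m_i$ and distances $1/(9m_im_j)$ have the same derivative for every $Y$.

**Related Work.** Previous work on srGW concerns the forward problem of finding optimal semi-couplings and describing their structure [6, 15, 18]. Sketching and GW quantization [1, 14] minimize the profile over targets with a given number of points. We are not aware of earlier work on the inverse problem. Gromov's reconstruction theorem [9] recovers an mm-space from the laws of its random distance matrices, and [13] studies recovery from distance distributions. Those invariants are obtained by sampling from the measure, whereas the profile consists of optimal values only.

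The closest results come from graph limit theory. Borgs, Chayes, Lovász, Sós and Vesztergombi [3] showed that dense graph convergence is characterized by microcanonical ground state energies, which optimize over partitions with prescribed part sizes. Dropping the size constraint is the analogue of semi-relaxation, and it gives a strictly weaker notion of convergence [2, 3]. Theorems 2 and 7 show that no such loss occurs for metric distortion.

The distance in the next section is an additive analogue of the opt-distance of Romero, Wrochna and Živný [17]. Comparing optimal values through random maps, as we do for Theorem 8, is the idea behind their overcasts. The modified GH distance is due to Mémoli [12], and Oles and Vixie [16] showed that it is not Lipschitz equivalent to $d_{\mathrm{GH}}$.

## 3 Connections to Modified Gromov-Hausdorff Distance

**A Modified GW Distance.** For a map $f:X\to Y$, put $\mathrm{dis}(f)=\frac12\sup|d_X-d_Y\circ(f\times f)|$, and let $d_{\mathrm{srGH}}(X,Y)=\inf_f\mathrm{dis}(f)$. The **modified GH distance** $d_{\mathrm{mGH}}(X,X')$ is the larger of $d_{\mathrm{srGH}}(X,X')$ and $d_{\mathrm{srGH}}(X',X)$. Symmetrizing srGW in the same way gives the function $\widehat d_{\mathrm{srGW},p}$ of [6]. For finite $p$, it violates the triangle inequality and vanishes on any two fully supported measures on the same space. Both defects disappear when we test against all targets.

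**Definition 6 (Modified Gromov-Wasserstein Distance).** For mm-spaces $X,X'$ and $p\in[1,\infty]$, let

$$d_{\mathrm{mGW},p}(X,X')=\sup_Y\,|d_{\mathrm{srGW},p}(X,Y)-d_{\mathrm{srGW},p}(X',Y)|,$$

where $Y$ ranges over compact metric spaces.

**Theorem 7 (Properties of the Modified GW Distance).** *Let $p\in[1,\infty)$.*

*(a) The function $d_{\mathrm{mGW},p}$ is a metric on isomorphism classes of mm-spaces, and*

$$\widehat d_{\mathrm{srGW},p}\le d_{\mathrm{mGW},p}\le d_{\mathrm{GW},p}.$$

*(b) For mm-spaces $X_n$ and $X$, the following are equivalent: $d_{\mathrm{GW},p}(X_n,X)\to0$; $d_{\mathrm{mGW},p}(X_n,X)\to0$; and $d_{\mathrm{srGW},p}(X_n,Y)\to d_{\mathrm{srGW},p}(X,Y)$ for every finite $Y$.*

*(c) We have $\lim_{p\to\infty}d_{\mathrm{mGW},p}=d_{\mathrm{mGW},\infty}=d_{\mathrm{mGH}}$.*

Part (b) requires no precompactness assumption on the sequence.

**Failure of Uniform Equivalence.** By (b), reconstruction from the profile is continuous. It is not uniformly continuous.

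**Theorem 8 (No Uniform Stability).** *For every $p\in[1,\infty)$ and $\varepsilon>0$, there are finite mm-spaces $X,X'$, with uniform measures and all nonzero distances in $\{1,2\}$, such that*

$$d_{\mathrm{mGW},p}(X,X')<\varepsilon\qquad\text{and}\qquad d_{\mathrm{GW},p}(X,X')\ge\tfrac15 .$$

Proofs of both theorems appear in the Appendix. The spaces in Theorem 8 are products of finite symplectic spaces with interlacing dimensions. Each maps into the other with small distortion, while their distance operators have very different spectra.

**Remark 9.** The proof of Theorem 2 is qualitative and gives no bound on the genus of the surfaces. We do not know whether bounded genus suffices, whether surfaces of unrestricted size suffice for $p=1$, or whether compactness can be dropped.

## A Proofs

We write $X=(X,d,\mu)$ and $X'=(X',d',\mu')$, and primes mark objects associated with $X'$. For $p<\infty$, the **cost** of a semi-coupling $\gamma$ is $(2\,\mathrm{dis}_p\gamma)^p$, and $V_X(Y)$ is the least cost. The **potential** of $\gamma$ is

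$$h(x,y)=\int|d(x,\tilde x)-d_Y(y,\tilde y)|^p\,d\gamma(\tilde x,\tilde y).$$

We regard a finite target as a distance matrix $K$ on a set $I$ of **labels**. A semi-coupling to $K$ is then a family of measures $(\gamma_i)_{i\in I}$ with sum $\mu$. Its **cells** $C_i=\operatorname{supp}\gamma_i$ are closed and cover $X$.

The following optimality conditions are known; see [15] and [1, Theorem 3.3] for versions of (i), and [6, Theorem 2] for (ii) with $X$ finite.

**Lemma 10.** *Let $p\in[1,\infty)$ and let $\gamma$ be optimal.*

*(i) If $(x,y)\in\operatorname{supp}\gamma$, then $y$ minimizes $h(x,\cdot)$.*

*(ii) If the target is finite, each atom of $\mu$ is sent to a single label.*

*Proof.* If $h(x,y^*)<h(x,y)$, this inequality persists on a neighborhood of $(x,y)$. Moving a fraction $t$ of the mass in that neighborhood to $y^*$ changes the cost by $-ct+O(t^2)$ with $c>0$, which proves (i). If an atom $x$ is split between labels $i\neq j$, the semi-couplings $\gamma\pm t(\delta_{(x,i)}-\delta_{(x,j)})$ have average cost $V_X(K)-2t^2K_{ij}^p$ for small $t$. This proves (ii). ∎

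### A.1 Proof of Theorem 2(b)

If one space is a point, letting the target shrink shows that the other is too. A two-point space with masses $m_1,m_2$ and diameter $\ell$ has $V_X(Y)=2m_1m_2(\ell-\operatorname{diam}Y)^p$ for small $Y$, which determines it among two-point spaces. We may therefore assume that $X$ has at least three points and $X'$ has at least two.

Let $D$ bound both diameters, and put

$$q=p-1,\qquad \psi(t)=\operatorname{sgn}(t)|t|^q,\qquad U(x)=\int d(x,y)^q\,d\mu(y),$$

$$\omega(s)=\sup\{|\psi(a-b)-a^q| : 0\le a\le D,\ 0\le b\le s\}.$$

The functions $U,U'$ are positive and continuous, and $\omega(s)\to0$ as $s\to0$. Fix $\theta\in(0,1/100]$ and $s_0\in(0,\varepsilon/2)$ with

$$360\,\theta D^q+122\,\omega(2s_0)<\min\{\min U,\min U'\}. \tag{4}$$

Call a finite metric $K$ **admissible** if its triangle inequalities on distinct labels are strict and, for some $s<s_0$, its labels can be divided into at least $1/\theta$ nonempty groups so that:

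- $s<K_{ij}<(1+\theta)s$ when $i,j$ lie in different groups;
- $K_{ij}<\theta s$ and $|K_{il}-K_{jl}|<K_{ij}/4$ when $i\ne j$ lie in one group and $l$ lies in another.

The admissible metrics on $I$ form an open set of symmetric matrices with zero diagonal.

**Lemma 11.** *For every admissible $K$, we have $V_X(K)=V_{X'}(K)$.*

*Proof.* Let $T$ be the tight span of $K$, that is, the set of $f:I\to\mathbb R$ with $f(i)=\max_j(K_{ij}-f(j))$ for all $i$, equipped with the sup norm. We use these standard facts [8, 10]. The space $T$ is compact and geodesic, its elements are nonnegative, and $\operatorname{diam}T=\operatorname{diam}K$. It contains $K$ isometrically via $i\mapsto K_{i\,\cdot}$, and

$$\|f-i\|=f(i),\qquad \|f-g\|=\max_j\,(g(j)-f(j)).$$

Every compact geodesic space is a GH limit of closed connected Riemannian surfaces [5]. Hence $V_X(T)=V_{X'}(T)$, by (3). It suffices to show that optimal semi-couplings from either space to $T$ are supported on $K$.

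Let $\gamma$ be optimal for $X$ and $T$, and let $(x,f)\in\operatorname{supp}\gamma$. Lemma 10(i) and the mean value theorem give, for every $\tilde f\in T$,

$$\int d(x,y)^q\big(\|\tilde f-g\|-\|f-g\|\big)\,d\gamma(y,g)\le\omega(2s)\,\|f-\tilde f\|. \tag{5}$$

Let $i$ minimize $f$, and suppose that $\delta=f(i)>0$. Note that $\delta\le(1+\theta)s/2$. Define

$$Q=\{g\in T:g(i)\le0.4s\},\qquad W=\int_{X\times Q}d(x,y)^q\,d\gamma(y,g).$$

We first bound $W$. The sets $\{g:g(l)<s/2\}$ are disjoint for labels $l$ in different groups. So there is a label $i^*$, outside the group of $i$, for which this set has mass at most $2\theta$.

If $g(i^*)\ge s/2$, then $g(i^*)+g(l)\ge(1-\theta)s$ for every $l$. Thus

$$\|f-g\|\le\max g\le(1+\theta)s-\min g\le g(i^*)+2\theta s.$$

If $g\in Q$, then $g(i^*)\ge0.6s$. Moreover, $g(j)-f(j)$ is at most $(0.4+\theta)s$ for $j$ in the group of $i$, and at most $(1+\theta)s-(s-\delta)$ for other $j$. Hence $\|f-g\|\le0.55s$. Applying (5) with $\tilde f=i^*$ gives $Ws/20-6\theta sD^q\le2s\,\omega(2s)$, that is,

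$$W\le120\,\theta D^q+40\,\omega(2s).$$

Next let $g\notin Q$. We claim that $g(j)-g(i)\le K_{ij}/4$ for all $j$. Choose $l$ with $g(j)=K_{jl}-g(l)$. If $l$ is outside the group of $i$, then $g(j)-g(i)\le K_{jl}-K_{il}\le K_{ij}/4$ by admissibility. Otherwise $g(l)>(0.4-\theta)s$. Since $g(j)\ge0$, the label $j$ is then outside that group, and $g(j)-g(i)\le(0.2+2\theta)s\le K_{ij}/4$. This proves the claim.

We also have $f(j)\ge\max\{\delta,K_{ij}-\delta\}\ge\delta/2+K_{ij}/4$. Therefore $\|f-g\|\le g(i)-\delta/2$ for $g\notin Q$. Applying (5) with $\tilde f=i$ gives

$$\tfrac{\delta}{2}(U(x)-W)-\delta W\le\delta\,\omega(2s).$$

So $U(x)\le3W+2\omega(2s)$, which contradicts (4). The argument for $X'$ is the same. ∎

We write $V(K)$ for the common value in Lemma 11.

**Splitting Labels.** Let $J$ be finite, and regard an admissible $K$ as a pseudometric on $I\times J$. Call a symmetric matrix $H$ on $I\times J$ **nearly equilateral** if its diagonal vanishes and its other entries lie in $[L,6L/5]$ for some $L>0$. In that case $K+tH$ is admissible for small $t>0$, with groups inherited from $I$.

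Let $\mathcal O_J$ be the compact set of semi-couplings to $I\times J$ whose projection to $I$ is optimal for $K$. For $\alpha,\beta\in I\times J$, put

$$\zeta_{\alpha\beta}(\gamma)=\iint\psi\big(d(x,y)-K_{\alpha\beta}\big)\,d\gamma_\alpha(x)\,d\gamma_\beta(y).$$

Replacing $K$ by $K+tH$ changes the cost of $\gamma$ by $-pt\langle H,\zeta(\gamma)\rangle+o(t)$, uniformly in $\gamma$. By compactness, as in Danskin's theorem [7],

$$V(K+tH)=V(K)-pt\max_{\gamma\in\mathcal O_J}\langle H,\zeta(\gamma)\rangle+o(t), \tag{6}$$

and every limit as $t\downarrow0$ of optimal semi-couplings attains this maximum. Let $H_0$ denote the matrix with zero diagonal and all other entries $1$.

**Lemma 12.** *Let $J=\{1,\dots,N\}$, and suppose that $\gamma^N\in\mathcal O_J$ maximizes $\langle H_0,\zeta\rangle$ up to an error $o(1/N)$. Then $\sum_\alpha\zeta_{\alpha\alpha}(\gamma^N)=o(1/N)$, and there are points $x_\alpha\in X$ with*

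$$\sum_\alpha b_\alpha\to0,\qquad\text{where } b_\alpha=\int d(x_\alpha,y)^q\,d\gamma^N_\alpha(y).$$

*Proof.* The sum of all entries of $\zeta$ depends only on the projection to $I$. So $\gamma^N$ minimizes $\sum_\alpha\zeta_{\alpha\alpha}$, up to $o(1/N)$, among semi-couplings with the same projection $(\gamma_i)$.

Partition $X$ into finitely many Borel sets $P$ of diameter at most $r$. For large $N$, we can reserve $\lceil N\mu(P)/2\rceil$ elements of $J$ for each $P$ and spread every $\gamma_i|_P$ evenly over them. This gives $\sum_\alpha\zeta_{\alpha\alpha}\le2r^q/N$. Since $r$ is arbitrary, the first assertion follows.

Choose $x_\alpha$ to minimize $b_\alpha$, and let $m_\alpha$ be the mass of $\gamma_\alpha^N$. Then $m_\alpha b_\alpha\le\zeta_{\alpha\alpha}$ and $b_\alpha\le D^qm_\alpha$, so $b_\alpha^2\le D^q\zeta_{\alpha\alpha}$. By Cauchy-Schwarz, $(\sum b_\alpha)^2\le|I|ND^q\sum\zeta_{\alpha\alpha}\to0$. ∎

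For a semi-coupling $\gamma$ to an admissible $K$, define

$$u(x,i)=\sum_j\int\psi\big(d(x,y)-K_{ij}\big)\,d\gamma_j(y).$$

We have $|u(x,i)-U(x)|\le\omega(\operatorname{diam}K)$. By (4), $u$ is bounded above and below by positive constants independent of $K$ and $\gamma$.

**Definition 13 (Matching).** A **matching** over $K$ consists of optimal semi-couplings $\gamma,\gamma'$ from $X,X'$ to $K$ and a probability measure $\Gamma$ on $X\times X'\times I$. Writing $\lambda(x,x',i)=(u'(x',i)/u(x,i))^{1/q}$, we require that $\Gamma$ project to $\gamma$, that $\lambda^{-q}\Gamma$ project to $\gamma'$, and that

$$d'(x',y')-K_{ij}=\lambda(z)\lambda(w)\big(d(x,y)-K_{ij}\big) \tag{7}$$

for all $z=(x,x',i)$ and $w=(y,y',j)$ in $\operatorname{supp}\Gamma$.

The definition is symmetric in the two spaces: exchanging them replaces $\Gamma$ by $\lambda^{-q}\Gamma$ and $\lambda$ by $1/\lambda$. By compactness, $\operatorname{supp}\Gamma$ projects onto both $\operatorname{supp}\gamma$ and $\operatorname{supp}\gamma'$.

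**Lemma 14.** *Every admissible $K$ has a matching.*

*Proof.* By (6), the convex functions $H\mapsto\max\langle H,\zeta\rangle$ for $X$ and for $X'$ agree near $H_0$. For $J=\{1,\dots,N\}$, choose a point of differentiability in this neighborhood, within $N^{-2}$ of $H_0$, and choose maximizers for both spaces there. The off-diagonal parts of $\zeta$ and $\zeta'$ both equal the gradient. Since $\sum|\zeta_{\alpha\beta}|$ is bounded independently of $N$, Lemma 12 applies to both maximizers. Thus $\sum_{\alpha,\beta}|\zeta_{\alpha\beta}-\zeta'_{\alpha\beta}|\to0$.

Pass to a subsequence along which the projections to $I$ converge to optimal $\gamma,\gamma'$, and use these limits to define $u,u',\lambda$. Let $i_\alpha$ be the $I$-coordinate of $\alpha$, and put $z_\alpha=(x_\alpha,x'_\alpha,i_\alpha)$. Lemma 12 and uniform continuity give

$$\sum_{\alpha,\beta}\big|\zeta_{\alpha\beta}-m_\alpha m_\beta\,\psi(d(x_\alpha,x_\beta)-K_{\alpha\beta})\big|\to0,\qquad \sum_\alpha\Big|\sum_\beta\zeta_{\alpha\beta}-m_\alpha u(x_\alpha,i_\alpha)\Big|\to0,$$

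and likewise for $X'$. The second estimate yields $\sum_\alpha|m'_\alpha-\lambda(z_\alpha)^{-q}m_\alpha|\to0$. Hence any subsequential limit $\Gamma$ of $\sum m_\alpha\delta_{z_\alpha}$ has the required projections. The first estimate then yields

$$\iint\big|\psi(d(x,y)-K_{ij})-(\lambda(z)\lambda(w))^{-q}\,\psi(d'(x',y')-K_{ij})\big|\,d\Gamma(z)\,d\Gamma(w)=0.$$

The integrand is continuous, so (7) holds on the support. ∎

Call a label $i$ **frozen** for $\gamma$ if $\gamma_i=\mu|_A$, where $A$ is a nonempty clopen set or a single atom. There are only countably many such $A$, because every clopen set is a finite union of members of a countable base. If $C_i$ is nonempty and meets no other cell, then $i$ is frozen.

**Lemma 15.** *There is a dense set of admissible metrics on $I$, which we call* **generic**, *over which no matching has labels $i\ne j$ with either of the following properties:*

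- *both are frozen for $\gamma$, and $\lambda(z)\lambda(w)>1$ for all $z,w\in\operatorname{supp}\Gamma$ with labels $i,j$;*
- *both are frozen for $\gamma'$, and $\lambda(z)\lambda(w)<1$ for all such $z,w$.*

*Proof.* Fix labels $i\ne j$, sets $A_1,A_2$ as above, and a rational $\Lambda_0>1$. Let $K^t$ be obtained by adding $t$ to $K_{ij}$ and $K_{ji}$, and put

$$F(a)=2\int_{A_1}\!\int_{A_2}|d(x,y)-a|^p\,d\mu(y)\,d\mu(x).$$

Let $\mathcal E$ be the set of admissible $K$ such that

$$V(K^t)-V(K)\le\Lambda_0\big(F(K_{ij}+t/\Lambda_0)-F(K_{ij})\big) \tag{8}$$

whenever $K^t$ is admissible. This set is relatively closed. Since $F$ is strictly convex, the right side of (8) is strictly less than $F(K_{ij}+t)-F(K_{ij})$ for $t\ne0$. If both $K$ and $K^t$ belonged to $\mathcal E$, adding the two inequalities would give $0<0$. So $\mathcal E$ is nowhere dense.

Suppose that a matching over $K$ has the first property, with $\gamma_i=\mu|_{A_1}$ and $\gamma_j=\mu|_{A_2}$. By compactness, $\Lambda=\lambda(z)\lambda(w)$ is at least some rational $\Lambda_0>1$ on the pairs in question. Use $\gamma'$ as a competitor for $K^t$. Writing $e=d(x,y)-K_{ij}$ and $\Gamma_i$ for the part of $\Gamma$ with label $i$, we obtain from (7)

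$$\begin{aligned}V(K^t)-V(K)&\le2\iint\Lambda^{-q}\big(|\Lambda e-t|^p-|\Lambda e|^p\big)\,d\Gamma_i\,d\Gamma_j\\&=2\iint\Lambda\big(|e-t/\Lambda|^p-|e|^p\big)\,d\Gamma_i\,d\Gamma_j.\end{aligned}$$

By convexity, the last integrand is nonincreasing in $\Lambda$. Replacing $\Lambda$ by $\Lambda_0$ gives (8), so $K\in\mathcal E$. The second property is handled by exchanging the spaces. There are countably many sets $\mathcal E$, and Baire's theorem completes the proof. ∎

We also need targets for which every cell is small.

**Lemma 16.** *For each $\rho>0$ there is $\sigma>0$ with the following property. If $K$ is admissible, $\operatorname{diam}K<\sigma$ and $\eta>0$, then there is a generic metric $\tilde K$ on some $I\times J$, entrywise within $\eta$ of $K$, such that all cells of all optimal semi-couplings from $X$ or $X'$ to $\tilde K$ have diameter at most $\rho$.*

*Proof.* We split the labels twice. We argue for $X$; each choice can be made for both spaces at once. Let $C_0$ bound the ratio of any two values of $u$. Choose $\tau,\sigma>0$ with

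$$2^q\big((2+C_0)\tau+\omega(\sigma)\big)\le\rho^q.$$

For a label $\beta$ of mass $m_\beta>0$, write $\bar d_\beta(x)=m_\beta^{-1}\int d(x,y)^q\,d\gamma_\beta(y)$.

*First splitting.* Take $I^1=I\times\{1,\dots,N\}$. We claim that, for large $N$, every maximizer of $\langle H_0,\zeta\rangle$ has the property

$$\text{for each }x\in X\text{ there is }\beta\in I^1\text{ with }m_\beta>N^{-2}\text{ and }\bar d_\beta(x)<\tau. \tag{9}$$

Choose $r$ with $2^q((2r)^q+r^q)<\tau$. In the notation of Lemma 12, call $\beta$ good if $m_\beta>N^{-2}$ and $b_\beta\le r^qm_\beta$. The pairs $(y,\beta)$ for which $\beta$ is not good or $d(y,x_\beta)>r$ have mass at most $|I|/N+2r^{-q}\sum b_\beta$. This tends to zero uniformly over maximizers, while the measures of $r$-balls in $X$ are bounded below. So every $x$ is within $2r$ of $x_\beta$ for some good $\beta$, which proves the claim.

Property (9) is open. By the statement following (6), it holds for all optimal semi-couplings to $K^1=K+t_1H_0$ when $t_1$ is small. Fix such a $t_1<\eta/2$, with $\operatorname{diam}K^1<\sigma$.

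*Second splitting.* For a semi-coupling $\gamma$ to $K^1$, define $v(x,\alpha)\in\mathbb R^{I^1}$ by

$$v_\beta(x,\alpha)=\frac1{u(x,\alpha)}\int\psi\big(d(x,y)-K^1_{\alpha\beta}\big)\,d\gamma_\beta(y).$$

These vectors have coordinate sum $1$ and lie in a bounded set independent of $\gamma$. Let $S$ be a finite Euclidean $\delta$-net of that set, where $4\delta N^2\sup u\le\tau$. On $I^1\times S\times\{1,\dots,n\}$, let $H$ have zero diagonal and entry

$$L+(2a_\beta-|a|^2)+(2\tilde a_\alpha-|\tilde a|^2)$$

between distinct labels $(\alpha,a,k)$ and $(\beta,\tilde a,\tilde k)$. Take $L$ so large that all expressions of this form lie within $L/20$ of $L$. Then $H$ is nearly equilateral. Let $\tilde K$ be generic and within $t^2$ of $K^1+tH$.

Let $\tilde\gamma$ be optimal for $\tilde K$, with projection $\gamma$ to $I^1$. Expanding its potential and completing the square gives, uniformly as $t\to0$,

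$$h(x,(\alpha,a,k))=c(x,\alpha)+pt\Big(u(x,\alpha)\,|a-v(x,\alpha)|^2+R\Big)+o(t).$$

Here $c(x,\alpha)$ does not depend on $(a,k)$. The term

$$R=(L+4a_\alpha-2|a|^2)\int d(x,y)^q\,d\tilde\gamma_{(\alpha,a,k)}(y)$$

accounts for the zero diagonal of $H$. It lies between $0$ and $2LD^q$ times the mass of the label.

Suppose that $x$ is in the cell of $(\alpha,a,k)$. There is a label $(\alpha,\tilde a,\tilde k)$ of mass at most $1/n$ with $|\tilde a-v(x,\alpha)|\le\delta$. Comparing the two by Lemma 10(i), we get $|a-v(x,\alpha)|\le2\delta$, provided $n$ is large and then $t$ is small. For small $t$, the projection $\gamma$ is also close to an optimal semi-coupling for $K^1$, so it satisfies (9).

Now let $x,y$ lie in this cell, so that $|v(x,\alpha)-v(y,\alpha)|\le4\delta$. Take $\beta$ as in (9) for $x$. Then

$$m_\beta\big(\bar d_\beta(y)-\omega(\sigma)\big)\le u(y,\alpha)\,v_\beta(y,\alpha)\le C_0\tau m_\beta+4\delta\sup u\le(C_0+1)\tau m_\beta.$$

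Therefore $d(x,y)^q\le2^q(\bar d_\beta(x)+\bar d_\beta(y))\le\rho^q$. ∎

Let $Z=X$ if $X$ has at least three isolated points. Otherwise let $Z$ be the set of non-isolated points. In both cases $Z$ is nonempty and clopen.

**Lemma 17.** *For each $c>0$ there is $\sigma>0$ such that every admissible $K$ with $\operatorname{diam}K<\sigma$ has a matching with $|\log\lambda|\le2c$ at all points of $\operatorname{supp}\Gamma$ lying over $Z$.*

*Proof.* Since $\lambda$ is bounded above and below, (7) gives $d'\le Cd+\operatorname{diam}K$ and $d\le Cd'+\operatorname{diam}K$ on pairs of support points, for a constant $C$. Also, $\lambda^q$ is uniformly close to the continuous function $U'(x')/U(x)$ when $K$ is small. So there are $r,\sigma>0$ such that every matching with $\operatorname{diam}K<\sigma$ satisfies, on its support,

$$|\log\lambda(z)-\log\lambda(w)|<c\quad\text{whenever }d(x,y)\le r\text{ or }d'(x',y')\le r. \tag{10}$$

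Choose $\rho<r/2$ so that, in both spaces, any point with another point within distance $\rho$ also has one at a distance in $(\rho,r/2)$. All sufficiently small $\rho$ work. Indeed, counterexamples with $\rho\to0$ would accumulate at a non-isolated point, and a nearby second point would give a contradiction. If $X$ has three isolated points, also take $\rho$ smaller than their distances to all other points. Decrease $\sigma$ so that Lemma 16 applies.

*Suppose first that $K$ is generic and all optimal cells have diameter at most $\rho$.* Take any matching. By (7) with $i=j$, the cell $C_i$ is a singleton exactly when $C'_i$ is. Such a label is frozen for both $\gamma$ and $\gamma'$, by Lemma 10(ii). Lemma 15 therefore gives $\lambda(z)\lambda(w)=1$ for any two distinct singleton labels.

Let $z=(x,x',i)$ be a support point whose cell is not a singleton, and suppose that $\log\lambda(z)>c$. By (10), $\lambda>1$ at all support points over the closed $r$-ball about $x$. Choose $y$ with $\rho<d(x,y)<r/2$, and a cell $C_j$ containing $y$. Then $j\neq i$, and both $C_i$ and $C_j$ lie in the ball.

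If $C_i$ met another cell $C_l$ at a point $v$, there would be support points $z_1=(v,v_1,i)$ and $z_2=(v,v_2,l)$. Equation (7) would give

$$d'(v_1,v_2)=\big(1-\lambda(z_1)\lambda(z_2)\big)K_{il}<0.$$

Hence $i$ is frozen, and so is $j$ for the same reason. This contradicts Lemma 15. Exchanging the spaces rules out $\log\lambda(z)<-c$. Thus $|\log\lambda|\le c$ on all non-singleton labels.

If $X$ has three isolated points, there are at least three singleton labels. Their pairwise products of $\lambda$ equal $1$, so $\lambda=1$ on all of them. Otherwise, each point of $Z$ is within $r$ of a point in a non-singleton cell, and (10) gives the required bound.

*For general $K$,* take metrics $\tilde K_n$ from Lemma 16 with $\eta\to0$, and matchings over them. Project these to $I$ and pass to a weakly convergent subsequence. The limiting semi-couplings are optimal for $K$, and the functions $u,u',\lambda$ converge uniformly. Each point in the support of the limit $\Gamma$ is a limit of projected support points. So $\Gamma$ is a matching over $K$, and the bound passes to the limit because $Z$ is open. ∎

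*Proof of Theorem 2(b).* Fix a large integer $k\ge1/\theta$. Choose a metric $B$ on $k$ labels whose distances, for different unordered pairs, are distinct numbers in $(1,1+1/k)$. For $s\to0$, choose generic metrics $K=sB+O(s^2)$. By Lemma 17, they have matchings for which $\lambda\to1$ uniformly over $Z$.

We claim that $\lambda\to1$ uniformly on the whole support. There is something to prove only when $X\setminus Z$ consists of one or two isolated points. In that case $Z$ has no isolated points, so $\operatorname{diam}Z>0$.

Let $a\notin Z$, and let $m$ be its unique label. The potential has the expansion

$$h(x,i)=\int d(x,y)^p\,d\mu(y)-ps\sum_jB_{ij}\int d(x,y)^q\,d\gamma_j(y)+o(s).$$

For $x\in C_m$, compare $m$ with a label of mass at most $1/k$. Lemma 10(i) gives $\mu(\{a\})\,d(x,a)^q\le2D^q/k+o(1)$. If $k$ was chosen large enough, this forces $C_m=\{a\}$ for small $s$. There is then exactly one support point $z_a$ over $a$.

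Suppose that the claim fails. Since $\int\lambda^{-q}\,d\Gamma=1$, we can pass to a sequence $s\to0$ and choose $a\notin Z$ so that $\lambda(z_a)\ge1+c_0$ for a fixed $c_0>0$. We show that the cells in $X$ are eventually disjoint.

If not, then along a subsequence there are $v\in C_j\cap C_l$ with $j\ne l$. Necessarily $v\in Z$. Take support points $(v,v_j,j)$ and $(v,v_l,l)$, with $\lambda$-values $\lambda_j,\lambda_l\to1$. By (7), $d'(v_j,v_l)=(1-\lambda_j\lambda_l)K_{jl}=o(s)$. For any support point $w=(y,y',n)$, the triangle inequality gives $d'(v_j,y')-d'(v_l,y')=o(s)$. Substituting (7), we find

$$\lambda(w)(\lambda_j-\lambda_l)\,d(v,y)+(K_{jn}-K_{ln})(1-\lambda(w))=o(s).$$

First take $y\in Z$ with $d(v,y)\ge\frac12\operatorname{diam}Z$. The second term is $o(s)$, so $\lambda_j-\lambda_l=o(s)$. Then take $w=z_a$. We get $K_{jm}-K_{lm}=o(s)$, contradicting the choice of $B$.

Thus all labels with nonempty cells are frozen for $\gamma$. Any cell that meets $Z$ is contained in $Z$, and its label together with $m$ contradicts Lemma 15. This proves the claim.

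Finally, project the measures $\Gamma$ to $X\times X'$ and take a subsequential limit. Since $\lambda\to1$ and $\operatorname{diam}K\to0$, the limit is a coupling of $\mu$ and $\mu'$, and it has zero distortion by (7). Hence $X$ and $X'$ are isomorphic. ∎

### A.2 Proof of Theorem 2(a)

For $p>1$, the statement follows from (3) and part (b), so let $p=1$. Let $K$ be a finite metric with strict triangle inequalities, none of whose positive entries is an atom of the distribution of $d$ under $\mu\otimes\mu$ or of $d'$ under $\mu'\otimes\mu'$. Such metrics are dense among finite metrics.

Fix symmetric weights $c_{ij}\in(0,1)$ for $i\ne j$. Consider symmetric matrices $H$ on $I\times J$, with zero diagonal, whose entries equal $2$ between distinct labels over the same $i$ and have absolute value at most $c_{ij}$ between labels over $i\ne j$. Then $K+tH$ is a metric for small $t>0$.

Define $\zeta$ as before, with $\psi(t)=1$ for $t>0$ and $\psi(t)=-1$ for $t\le0$. The error in the first-order expansion of the cost is at most

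$$4t\,(\mu\otimes\mu)\{0<d<2t,\ \text{or }|d-K_{ij}|<t\text{ for some }i\ne j\}=o(t).$$

Moreover, $\zeta$ is continuous in $\gamma$, because weak convergence of measures dominated by $\mu$ is weak-$*$ convergence of their densities. So (6) remains valid. Consequently the profile determines

$$\Phi(c)=\sup_{J,H}\max_{\gamma\in\mathcal O_J}\langle H,\zeta(\gamma)\rangle.$$

Writing $\nu_i=\gamma_i(X)$, we claim that

$$\Phi(c)=\max_{\gamma\text{ optimal for }K}\Big(\sum_{i\ne j}c_{ij}\nu_i\nu_j+2\sum_i(\gamma_i\otimes\gamma_i)\{d>0\}\Big).$$

The inequality $\le$ follows from the bounds on $H$. For the reverse, let $J$ index a Borel partition of $X$ into sets of diameter at most $r$, with chosen points $x_a$. Split $\gamma$ along this partition, and set $H_{(i,a),(j,b)}=c_{ij}\psi(d(x_a,x_b)-K_{ij})$ for $i\ne j$. Dominated convergence as $r\to0$ proves the claim.

The function $\Phi$ is convex. At a point of differentiability, maximizers $\gamma$ for $X$ and $\gamma'$ for $X'$ therefore satisfy $\nu_i\nu_j=\nu'_i\nu'_j$ for all $i\ne j$. If $\nu$ has at least three nonzero entries, the identity $\nu_i^2=(\nu_i\nu_j)(\nu_i\nu_l)/(\nu_j\nu_l)$ gives $\nu=\nu'$. If it has two, then $\nu'$ has the same support and the same masses, possibly exchanged. If it has one, so does $\nu'$.

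In every case $(K,\nu)$ and $(K,\nu')$, restricted to their supports, are isomorphic. Hence $d_{\mathrm{GW},1}(X,X')\le2\,d_{\mathrm{srGW},1}(X,K)$. The right side tends to zero as $K\to X$ in GH distance. ∎

### A.3 Proof of Theorem 7

(a) The function is a pseudometric by construction, and a metric by Theorem 2. The upper bound is (2). The lower bound follows by taking $Y=X$ and $Y=X'$.

(b) Only the implication from the last condition to the first needs proof. By (3), the profiles converge at every compact $Y$, so $d_{\mathrm{srGW},p}(X_n,X)\to0$. There are thus measures $\nu_n$ on $X$ with $d_{\mathrm{GW},p}(X_n,(\operatorname{supp}\nu_n,d,\nu_n))\to0$.

Every subsequence has a further subsequence along which $\nu_n$ converges in $p$-Wasserstein distance to some $\nu$. Along it, $X_n$ converges in GW distance to $(\operatorname{supp}\nu,d,\nu)$. By (2), this space has the same profile as $X$, so it is isomorphic to $X$ by Theorem 2.

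(c) Approximating maps by finitely valued Borel maps gives $d_{\mathrm{srGW},p}\le d_{\mathrm{srGW},\infty}\le d_{\mathrm{srGH}}$. For the converse, cover $X$ by $n$ balls of radius $r$, each of mass at least $m>0$. Let $\gamma$ be optimal for $X$ and $Y$. Draw $(x_i,y_i)$ independently from $\gamma$, conditioned on $x_i$ lying in the $i$th ball. Then

$$\mathbb E\sum_{i<j}|d(x_i,x_j)-d_Y(y_i,y_j)|^p\le (n/m)^2\,V_X(Y).$$

Fix an outcome satisfying this bound, and send each point of $X$ to the $y_i$ of a ball containing it. This gives

$$d_{\mathrm{srGH}}(X,Y)\le(n/m)^{2/p}\,d_{\mathrm{srGW},p}(X,Y)+2r.$$

Since $d_{\mathrm{srGW},p}(X,Y)\le\frac12\operatorname{diam}X$, the $p$-profile converges to $d_{\mathrm{srGH}}(X,\cdot)$ uniformly in $Y$. In particular, the $\infty$-profile equals $d_{\mathrm{srGH}}(X,\cdot)$, as in [6]. Finally,

$$\sup_Y|d_{\mathrm{srGH}}(X,Y)-d_{\mathrm{srGH}}(X',Y)|=d_{\mathrm{mGH}}(X,X').$$

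Here $\le$ follows by composing maps, and $\ge$ by taking $Y=X$ and $Y=X'$. ∎

### A.4 Proof of Theorem 8

Let $G_n=\mathbb F_2^{2n}$ carry a nondegenerate alternating form, and put $\chi(x,y)=(-1)^{\langle x,y\rangle}$. Fix an odd integer $k$, let $n_j=2^jL$, and set

$$X=\prod_{j=1}^kG_{n_{2j-1}},\qquad X'=\prod_{j=1}^kG_{n_{2j}},$$

with uniform measures. Let $M(x,y)\in\{\pm1\}$ be the majority of the signs $\chi(x_j,y_j)$, and define $d=(3+M)/2$ for distinct points. Define $M'$ and $d'$ in the same way. Below, $o(1)$ refers to $L\to\infty$ with $k$ fixed.

*The profiles are close.* For $n\le n'$, choose a uniformly random form-preserving linear injection $G_n\to G_{n'}$. By Witt's extension theorem, it sends a linearly independent pair to a uniformly random linearly independent pair with the same value of the form. The image of a uniformly random pair is therefore close to uniform in total variation when $n$ is large.

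Applying independent such maps to the factors gives a random isometric embedding $F:X\to X'$. To define $F':X'\to X$, send the $j$th factor into the $(j+1)$st for $j<k$, and discard the last factor. Fill the first coordinate uniformly at random, independently for each point of $X'$.

Both $F$ and $F'$ send a uniformly random pair to a pair whose law is within $o(1)$ of uniform. Apart from an event of probability $o(1)$, the map $F'$ preserves the distance of the pair unless the $k-1$ shared signs sum to zero. That has probability $O(k^{-1/2})+o(1)$.

Let $Y$ be compact. By [6, Theorem 2], some optimal semi-coupling is induced by a map $f:X\to Y$. We need a bound on its image. Since $V_X(Y)\le2^p$, some $x_0$ has $h(x_0,f(x_0))\le2^p$. Lemma 10(i) gives $h(x,f(x))\le h(x,f(x_0))\le4^p$ for all $x$. Thus $\|d_Y(f(x),f(\cdot))\|_{L^p(\mu)}\le6$, and $f(X)$ has diameter at most $12$.

Using $f\circ F'$ as a competitor and applying Minkowski's inequality, we obtain

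$$V_{X'}(Y)^{1/p}\le\big(V_X(Y)+o(1)\big)^{1/p}+O(k^{-1/(2p)})+o(1),$$

uniformly in $Y$. The reverse comparison uses $F$. Hence $d_{\mathrm{mGW},p}(X,X')\le O(k^{-1/(2p)})+o(1)$.

*The spaces are far apart.* Let $\pi$ be any coupling. Expand the majority function as $M=\sum_Sc_S\chi_S$, where $\chi_S=\prod_{j\in S}\chi(x_j,y_j)$. Then $\sum c_S^2=1$, and $c_\emptyset=0$ because majority is odd. The same coefficients give $M'=\sum_Tc_T\chi'_T$.

Put $n(S)=\sum_{j\in S}n_{2j-1}$ and $n'(T)=\sum_{j\in T}n_{2j}$. The kernel $\chi_S$ is pulled back from a Hadamard matrix of order $4^{n(S)}$. As an operator on $L^2(\pi)$, it therefore has norm $2^{-n(S)}$ and trace norm $2^{n(S)}$. The same holds for $\chi'_T$ with $n'(T)$. For nonempty $S,T$, the numbers $n(S)$ and $n'(T)$ are distinct multiples of $L$. Trace duality gives

$$\Big|\iint\chi_S\,\chi'_T\,d\pi\,d\pi\Big|\le2^{-|n(S)-n'(T)|}\le2^{-L}.$$

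It follows that $|\iint MM'\,d\pi\,d\pi|\le2^{k-L}$. Thus $|d-d'|=1$ with probability at least $\frac12-o(1)$, uniformly in $\pi$, and

$$d_{\mathrm{GW},p}(X,X')\ge d_{\mathrm{GW},1}(X,X')\ge\tfrac14-o(1).$$

Choosing first $k$ and then $L$ large completes the proof. ∎
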